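# Minimal cuts with non-negative integer variables: a short proof by parity and rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukasawa and Günlük studied the semi-infinite relaxation of $m$ rows of a simplex tableau in which the basic integer variables are non-negative. For $m=2$ and a rational, non-integral right-hand side $f\ge 0$, they showed that minimal valid functions correspond one-to-one to the maximal convex sets whose interior contains $f$ but no non-negative integer point. They also showed that these sets are polyhedra with at most four facets. Both results are known to hold for every $m$, with $2^m$ in place of four.

We give a short proof of both results for every $m$. Besides textbook convexity, it uses one parity argument and the rounding of one point. It needs no Diophantine approximation, no recession cones and no structure theorem for lattice-free sets.

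**Keywords:** Mixed integer programming, minimal valid functions, lattice-free sets, support functions.

## 1 Introduction

Consider $m$ rows of a simplex tableau whose basic variables must be non-negative integers. If the non-basic variables are treated as continuous, these rows define the set

$$X^+=\Big\{(x,s)\in\mathbb Z^m_+\times\mathbb R^n_+ \;:\; x-\sum_{j=1}^n r_js_j=f\Big\},$$

where $f\in\mathbb Q^m_+\setminus\mathbb Z^m$. Andersen et al. [1] and Borozan and Cornuéjols [6] derived cuts from lattice-free convex sets for the model without the constraint $x\ge0$. Fukasawa and Günlük [10], and also Dey and Wolsey [8], showed that keeping this constraint gives stronger cuts.

The main theorem of [10] concerns $m=2$ and has two parts. First, a maximal convex set with no non-negative integer point in its interior is either an irrational hyperplane or a full-dimensional polyhedron with at most four facets [10, Theorem 3.2]. Second, those sets that have $f$ in their interior are in bijection with the minimal valid functions [10, Theorem 3.11, Lemmas 2.8 and 3.1]. The proof distinguishes cases by the dimension of the recession cone. It uses continued fractions, Lovász's theorem on maximal lattice-free sets [12], and a rotation of facets.

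Basu, Conforti, Cornuéjols and Zambelli [3] proved polyhedrality and the bijection for all $m$, and for more general rational constraints on $x$. Their proof uses Lovász's theorem, Dirichlet's approximation theorem, projections along rational subspaces, a theorem on smallest sublinear functions [4], and repeated rotation of facets. Morán and Dey [13] and Averkov [2] extended the facet bound to arbitrary convex constraints. Averkov's proof already needs only parity and limits of polyhedra, but it does not address the bijection. Conforti et al. [7] developed a general theory in which conditions on recession cones ensure that minimal functions come from maximal sets. This implication is the delicate one, because enlarging a set can make a coefficient of its cut worse [10, Example 4.1].

In this paper we prove both parts for every $m$ by working with the set $A$ of which a valid function is the support function. Each non-negative integer point cuts a *cap* from $A$. The proof rests on three observations.

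1. If $A$ is minimal, then every neighborhood of an extreme point contains a cap.
2. At most $2^m$ caps are pairwise disjoint. This gives the facet bound.
3. If $f\ge0$, a cap of small diameter comes from an integer point at which the cut is almost tight. This gives maximality.

The theorems are known, and our contribution is the proof. The use of support functions and polars follows [4, 7]. The first observation is close to the perturbation arguments of [7], and we claim no novelty for it. The second adapts the classical parity argument for the integer Helly number [5, 9, 11, 15]. To our knowledge, its application to caps is new, as is the third observation, which replaces all the work on recession directions.

**Example 1.1** *([10, Example 1.1]) Let $f=(\frac14,\frac14)$. The lattice-free triangle with vertices $(0,1)$, $(0,-1)$, $(2,-1)$ gives the column $r$ the cut coefficient*

$$\max\{-4r_1,\;2r_1+2r_2,\;-\tfrac45r_2\}.$$

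*When $x\ge0$, the last term can be deleted. The coefficient of $r=(\frac34,-\frac54)$ then falls from $1$ to $-1$.*

Section 2 translates valid functions into compact convex sets. Section 3 proves the two parts of the main theorem. Section 4 deduces the strengthening of lattice-free cuts and treats other rational constraints on $x$.

## 2 The semi-infinite model and its transversals

For $f\in\mathbb R^m\setminus\mathbb Z^m_+$, let

$$R_f^+=\Big\{(x,s)\;:\;x\in\mathbb Z^m_+,\ \ s\in\mathbb R_+^{\mathbb Q^m}\text{ has finite support},\ \ x-\sum_{r\in\mathbb Q^m}rs_r=f\Big\}.$$

We do not assume that $f$ is rational or non-negative until Section 3.2.

A function $\psi:\mathbb Q^m\to\mathbb R$ is *valid* if $\sum_r\psi(r)s_r\ge1$ for all $(x,s)\in R_f^+$. It is *minimal* if, in addition, no other valid function $\psi'$ satisfies $\psi'\le\psi$. For rational $f$ we put

$$S(\psi,f)=\mathrm{cl}\{x\in\mathbb Q^m:\psi(x-f)\le1\}.$$

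A convex set $B\subseteq\mathbb R^m$ is *non-negative lattice-point free* (NLPF) if $\mathrm{int}(B)\cap\mathbb Z^m_+=\emptyset$. It is *maximal* if no other NLPF set contains it. A polyhedron $B\ne\mathbb R^m$ with $f\in\mathrm{int}(B)$ has a unique irredundant description of the form $a_i^T(y-f)\le1$, $i=1,\dots,k$, with one inequality for each facet. We put

$$\psi_B(r)=\max_{1\le i\le k}a_i^Tr.$$

For a non-empty compact convex set $A\subseteq\mathbb R^m$, let

$$\sigma_A(r)=\max_{a\in A}a^Tr\qquad\text{and}\qquad B(A)=\{y\in\mathbb R^m:\sigma_A(y-f)\le1\}.$$

We use the following standard facts [14, Sections 11–18].

**(F1)** Every subadditive, positively homogeneous function $\mathbb R^m\to\mathbb R$ equals $\sigma_A$ for some such $A$. Moreover, $A'\subseteq A$ if and only if $\sigma_{A'}\le\sigma_A$. By continuity, it suffices to check this inequality on $\mathbb Q^m$.

**(F2)** The convex hull of a compact set is compact. A compact convex set is the convex hull of its extreme points.

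**(F3)** (Separation) If $K$ is convex, $f\in\mathrm{int}(K)$ and $x\notin\mathrm{int}(K)$, then some $c$ satisfies $c^T(y-f)\le1=c^T(x-f)$ for all $y\in K$.

**(F4)** (Bipolar theorem) If $c^T(y-f)\le1$ for all $y\in B(A)$, then $c=\lambda b$ for some $b\in A$ and $\lambda\in[0,1]$.

### 2.1 Valid functions and transversals

The *cap* that a point $x$ cuts from $A$ is the compact convex set

$$C(x)=\{a\in A:a^T(x-f)\ge1\}.$$

We call a compact convex set $A$ a *transversal* if $C(x)\ne\emptyset$ for every $x\in\mathbb Z^m_+$. A transversal is *minimal* if it contains no other transversal. The first lemma restates the usual reduction to sublinear functions (compare [3, Lemma 7]).

**Lemma 2.1** *A function $\psi$ is valid if and only if $\psi\ge\sigma_A$ on $\mathbb Q^m$ for some transversal $A$. The minimal valid functions are exactly the restrictions to $\mathbb Q^m$ of the functions $\sigma_A$, where $A$ is a minimal transversal.*

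**Proof.** Suppose that $\psi\ge\sigma_A$ for a transversal $A$, and let $(x,s)\in R_f^+$. Any $a\in C(x)$ gives $\sum_r\psi(r)s_r\ge a^T(x-f)\ge1$.

Conversely, let $\psi$ be valid. For $v\in\mathbb R^m$ define

$$g(v)=\inf\Big\{\sum_r\psi(r)s_r\;:\;\sum_r rs_r=v,\ \ s\in\mathbb R_+^{\mathbb Q^m}\text{ has finite support}\Big\}.$$

Every $v$ has such a representation by signed unit vectors, so $g(v)<\infty$. Adding a fixed representation of $-f-v$ to any representation of $v$ gives a point $(0,s)\in R_f^+$, so validity implies $g(v)>-\infty$. Since representations can be added and scaled, $g$ is subadditive and positively homogeneous. By (F1), $g=\sigma_A$ for some $A$. We have $g\le\psi$ on $\mathbb Q^m$, and $A$ is a transversal because $g(x-f)\ge1$ for all $x\in\mathbb Z^m_+$.

The second assertion follows from the first, since by (F1) the functions $\sigma_A$ on $\mathbb Q^m$ are ordered exactly as the sets $A$ are. ∎

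### 2.2 NLPF sets and minimal transversals

**Lemma 2.2**

*(i) Every transversal contains a minimal transversal.*

*(ii) If $A$ is a transversal, then $B(A)$ is NLPF and has $f$ in its interior.*

*(iii) If $K$ is NLPF and $f\in\mathrm{int}(K)$, then $K^\circ=\{c:c^T(y-f)\le1\text{ for all }y\in K\}$ is a transversal. Moreover, $K\subseteq B(A)$ for every transversal $A\subseteq K^\circ$.*

**Proof.** (i) In a chain of transversals, the caps of a fixed $x\in\mathbb Z^m_+$ are nested non-empty compact sets. Hence the intersection of the chain is a transversal, and Zorn's lemma applies.

(ii) As $A$ is bounded, $f\in\mathrm{int}(B(A))$. If $x\in\mathbb Z^m_+$ and $a\in C(x)$, then the half-space $a^T(y-f)\le1$ contains $B(A)$ and does not have $x$ in its interior.

(iii) The set $K^\circ$ is closed and convex, and it is bounded because $f\in\mathrm{int}(K)$. It is a transversal by (F3). The inclusion follows from the definition of $K^\circ$. ∎

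We next show that a minimal transversal has small caps near each extreme point.

**Lemma 2.3** *Let $a$ be an extreme point of a minimal transversal $A$, and let $\epsilon>0$. Then there is an $x\in\mathbb Z^m_+$ such that $\|b-a\|_1<\epsilon$ for all $b\in C(x)$.*

**Proof.** The set $A'=\mathrm{conv}\{b\in A:\|b-a\|_1\ge\epsilon\}$ is compact and convex, possibly empty. It does not contain $a$, because $a$ is extreme. By minimality $A'$ is not a transversal, so $A'\cap C(x)=\emptyset$ for some $x\in\mathbb Z^m_+$. ∎

**Example 1.1 (continued)** *For the triangle $K$ of this example, $K^\circ$ has vertices $(-4,0)$, $(2,2)$ and $(0,-\frac45)$. The segment $A$ joining the first two is a transversal: the cap of $x\in\mathbb Z^2_+$ contains $(-4,0)$ if $x_1=0$, and contains $(2,2)$ otherwise. It is minimal, since the caps of $(0,0)$ and $(1,0)$ are its two endpoints. The strengthened cut is given by $\sigma_A$.*

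## 3 The main theorem for arbitrary $m$

### 3.1 Maximal NLPF sets in $\mathbb R^m$

We call a hyperplane *irrational* if it has no non-zero rational normal vector.

**Theorem 3.1** *Every maximal NLPF set in $\mathbb R^m$ is an irrational hyperplane or a full-dimensional polyhedron with at most $2^m$ facets.*

The bound comes from counting disjoint caps.

**Lemma 3.2** *In any transversal, at most $2^m$ points of $\mathbb Z^m_+$ have pairwise disjoint caps.*

**Proof.** Since $a^T(x-f)$ is affine in $x$, for every finite set $T$ we have

$$z\in\mathrm{conv}(T)\quad\Longrightarrow\quad C(z)\subseteq\bigcup_{x\in T}C(x).\tag{1}$$

Suppose that $x^1,\dots,x^k\in\mathbb Z^m_+$ have pairwise disjoint caps, where $k=2^m+1$. Choose them so that their convex hull contains as few integer points as possible. Two of them, say $x^1$ and $x^2$, are congruent modulo 2, so $z=(x^1+x^2)/2\in\mathbb Z^m_+$.

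By (1), the disjoint closed sets $C(x^1)$ and $C(x^2)$ cover $C(z)$. As $C(z)$ is convex, it is connected and lies in one of them, say $C(x^1)$. Thus $z,x^2,\dots,x^k$ also have pairwise disjoint caps.

The convex hull of these points lies in the original hull. By our choice it contains the same integer points, and in particular $x^1$. Write $x^1$ as a convex combination of $z,x^2,\dots,x^k$ and substitute $z=(x^1+x^2)/2$. The weight of $x^1$ on the right is at most $1/2$, so solving for $x^1$ gives $x^1\in\mathrm{conv}\{x^2,\dots,x^k\}$. By (1), the non-empty cap $C(x^1)$ meets one of $C(x^2),\dots,C(x^k)$, a contradiction. ∎

**Corollary 3.3** *If $A$ is a minimal transversal, then $B(A)$ is a polyhedron with at most $2^m$ facets, and $\sigma_A=\psi_{B(A)}$.*

**Proof.** If $A$ had $2^m+1$ extreme points, Lemma 2.3 with a small $\epsilon$ would give $2^m+1$ pairwise disjoint caps. Hence $A$ is a polytope with at most $2^m$ vertices, and $B(A)$ is described by the inequalities $a^T(y-f)\le1$ for these vertices $a$.

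Let $a_1,\dots,a_k$ be the vertices that remain after redundant inequalities are removed. As $B(A)$ is NLPF, each $x\in\mathbb Z^m_+$ satisfies $a_i^T(x-f)\ge1$ for some $i$. So $\mathrm{conv}\{a_1,\dots,a_k\}$ is a transversal, and by minimality it equals $A$. ∎

**Proof of Theorem 3.1.** Let $B$ be a maximal NLPF set. If $B$ has an interior point, take that point as $f$. By Lemma 2.2, $B$ lies in the NLPF set $B(A)$ for some minimal transversal $A$. Hence $B=B(A)$, and Corollary 3.3 applies.

Otherwise $B$ lies in a hyperplane $c^Ty=\beta$. Hyperplanes are NLPF, so $B$ equals this hyperplane. If $c$ could be chosen integral, then $\{y:\lfloor\beta\rfloor\le c^Ty\le\lfloor\beta\rfloor+1\}$ would be a larger NLPF set. ∎

### 3.2 Minimal valid functions for $R_f^+$

**Theorem 3.4** *Let $f\in\mathbb Q^m_+\setminus\mathbb Z^m$.*

*(i) If $\psi$ is a minimal valid function, then $B=S(\psi,f)$ is a maximal NLPF set with $f$ in its interior, and $\psi=\psi_B$.*

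*(ii) If $B$ is a maximal NLPF set with $f$ in its interior, then $\psi_B$ is a minimal valid function, and $S(\psi_B,f)=B$.*

The key step shows that $\sigma_A(x-f)$ is close to 1 whenever the cap of $x$ is small. It is the only step that uses $f\ge0$ directly.

**Lemma 3.5** *Let $f\ge0$, let $A$ be a transversal, and let $x\in\mathbb Z^m_+$. If $D$ is the $\ell_1$-diameter of $C(x)$, then*

$$(1-2D)\,\sigma_A(x-f)\le1.$$

**Proof.** Put $u=x-f$ and $h=\sigma_A(u)\ge1$, and choose $a\in A$ with $a^Tu=h$. The point $y=f+u/(2h)$ lies between $f$ and $x$, so $y\ge0$. Round $y_i$ down if $a_i\ge0$, and up otherwise. This gives a point $z\in\mathbb Z^m_+$ with

$$a^T(z-y)\le0\qquad\text{and}\qquad\|z-y\|_\infty\le1.$$

Choose $b\in C(z)$ and put $d=\|b-a\|_1$. Then

$$1\;\le\;b^T(z-f)\;\le\;b^T(y-f)+(b-a)^T(z-y)\;\le\;\frac{b^Tu}{2h}+d.\tag{2}$$

Since $b^Tu\le h$, inequality (2) gives $d\ge1/2$. It also gives $b^Tu\ge2h-2hd$, and hence $(a-b)^Tu\le2hd$.

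Let $t=(h-1)/(2h)$, so that $0\le t<1/2\le d$. The point $a'=a+(t/d)(b-a)$ lies in $A$ and satisfies $(a')^Tu\ge h-2ht=1$. Thus $a$ and $a'$ both lie in $C(x)$, and $D\ge\|a'-a\|_1=t$. This is the claimed inequality. ∎

**Lemma 3.6** *If $f\ge0$ and $A$ is a minimal transversal, then $B(A)$ is a maximal NLPF set.*

**Proof.** Let $K\supseteq B(A)$ be NLPF and let $p\in K$. By (F2), to prove $p\in B(A)$ it suffices to show $a^T(p-f)\le1$ for each extreme point $a$ of $A$.

Fix such an $a$, let $0<\epsilon<1/4$, and take $x$ from Lemma 2.3. Its cap has diameter at most $2\epsilon$, so Lemma 3.5 gives $\sigma_A(x-f)\le1/(1-4\epsilon)$.

Separate $x$ from $K$ by a vector $c$ as in (F3). Since $K\supseteq B(A)$, (F4) gives $c=\lambda b$ with $b\in A$ and $\lambda\in[0,1]$. From $c^T(x-f)=1$ we get $\lambda>0$ and $b\in C(x)$, so $\|b-a\|_1<\epsilon$. Separation also gives $b^T(p-f)\le b^T(x-f)\le\sigma_A(x-f)$. Therefore

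$$a^T(p-f)\;\le\;\frac1{1-4\epsilon}+\epsilon\,\|p-f\|_\infty.$$

Letting $\epsilon\to0$ completes the proof. ∎

**Proof of Theorem 3.4.** For any transversal $A$, the set $B(A)$ is closed and convex with non-empty interior. It is therefore the closure of its rational points, that is, $S(\sigma_A,f)=B(A)$.

(i) By Lemma 2.1, $\psi=\sigma_A$ on $\mathbb Q^m$ for a minimal transversal $A$, so $B=B(A)$. This set has $f$ in its interior by Lemma 2.2 and is maximal NLPF by Lemma 3.6. Corollary 3.3 gives $\psi=\psi_B$.

(ii) By Lemma 2.2 and maximality, $B=B(A)$ for a minimal transversal $A$. Corollary 3.3 gives $\psi_B=\sigma_A$. Hence $S(\psi_B,f)=B$, and $\psi_B$ is a minimal valid function by Lemma 2.1. ∎

The hypothesis $f\ge0$, which is also made in [10], cannot be dropped. For $m=1$ and $f=-\frac12$, the set $A=\{4\}$ is a minimal transversal, but $B(A)=(-\infty,-\frac14]$ is not maximal.

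## 4 Strengthening valid inequalities

The cut obtained from a closed lattice-free convex set $K$ with $f\in\mathrm{int}(K)$ is given by the gauge of $K-f$, which is $\gamma_K=\sigma_{K^\circ}$. To strengthen it, one passes from $K^\circ$ to a smaller transversal, as in Example 1.1.

**Corollary 4.1** *Let $f\in\mathbb Q^m_+\setminus\mathbb Z^m$.*

*(i) Every valid function $\psi$ satisfies $\psi\ge\psi_B$ for some maximal NLPF set $B$ with $f\in\mathrm{int}(B)$.*

*(ii) If $K$ is a closed NLPF set with $f\in\mathrm{int}(K)$, then $\psi_B\le\gamma_K$ for some maximal NLPF set $B\supseteq K$. If $K$ is not maximal NLPF, the inequality is strict at some $r\in\mathbb Q^m$.*

**Proof.** Choose a minimal transversal $A$ inside the transversal of Lemma 2.1 for (i), and inside $K^\circ$ for (ii). By Lemma 3.6 and Corollary 3.3, $B=B(A)$ is maximal and $\psi_B=\sigma_A$. In (ii), equality on $\mathbb Q^m$ would give $A=K^\circ$ by (F1), and hence $B=B(K^\circ)=K$. ∎

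The same proof handles upper bounds and other rational constraints on $x$, which is the setting of [3].

**Proposition 4.2** *Let $P\subseteq\mathbb R^m$ be a rational polyhedron with $Z=P\cap\mathbb Z^m\neq\emptyset$. Theorems 3.1 and 3.4 remain true if $\mathbb Z^m_+$ is replaced by $Z$ in all definitions and the condition $f\ge0$ is replaced by $f\in\mathrm{conv}(Z)$.*

**Proof.** In Lemma 2.1, any point of $Z$ can take the place of the origin. In Lemma 3.2, an integral midpoint of two points of $Z$ lies in $Z$. Only the rounding step needs a new argument.

We use the standard decomposition of $Z$ (see [16, Chapter 16]). Write $P=Q+\mathrm{cone}\{w_1,\dots,w_l\}$ with $Q$ a polytope and each $w_j$ integral. The set $F=\mathbb Z^m\cap(Q+\sum_j[0,1]w_j)$ is finite, and taking integer parts of coefficients shows that $Z=F+\sum_j\mathbb Z_+w_j$.

Thus each $y\in\mathrm{conv}(Z)$ has the form $\bar q+\sum_j\mu_jw_j$ with $\bar q\in\mathrm{conv}(F)$ and $\mu\ge0$. Given $a$, replace $\bar q$ by a point $q\in F$ with $a^Tq\le a^T\bar q$. Round $\mu_j$ down if $a^Tw_j\ge0$, and up otherwise. The result is a point $z\in Z$ with $a^T(z-y)\le0$ and $\|z-y\|_\infty\le\rho$, where $\rho\ge1$ is a constant independent of $y$ and $a$.

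The proof of Lemma 3.5, with $d=\rho\|b-a\|_1$, now gives $(1-2\rho D)\,\sigma_A(x-f)\le1$. In Lemma 3.6, take $\epsilon<1/(4\rho)$ and replace $1-4\epsilon$ by $1-4\rho\epsilon$. ∎

## 5 Conclusion

We proved the main theorem of [10], for any number of rows, from the fact that a minimal transversal has small caps near its extreme points. Parity limits the number of extreme points, and rounding shows that, for $f\ge0$, the associated polyhedron cannot be enlarged.

The proofs in [3, 10] first establish that every facet of a full-dimensional maximal NLPF set has a non-negative integer point in its relative interior. We neither use nor reprove that property. Integer points at which the cut is almost tight are sufficient, and this is why bounded and unbounded sets need no separate treatment.
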